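# A LINEAR VARIATIONAL PRINCIPLE AND EXACT PENALIZATION FOR DIRECTIONAL PARETO EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets of directions $L$ in a Banach space along which every proper, coercive, lower semicontinuous function has a directional minimum after a small linear perturbation. This happens exactly when every bounded quasimartingale with increments in $\operatorname{cone}L$ converges almost surely. The cone need not be convex. When the condition holds, the directional restriction is removed by an exact distance penalty with an arbitrarily small coefficient. When it fails, a single function has no local directional minimum under any linear perturbation. The weak form of Ekeland's principle and Stegall's principle are the two extreme cases. The same condition governs coercive set-valued Pareto problems, perturbed along a fixed direction of the ordering cone, provided that the epigraph is closed and the values have the domination property. Finally, the condition holds in every Banach space if $L$ has upper box dimension less than two, and it can fail for the union of two isometric copies of a square in the unit sphere of $c_0$.

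*2020 Mathematics Subject Classification.* 49J53, 90C29, 46B22, 60G48.

*Key words and phrases.* Directional Pareto minimality, variational principle, exact penalization, Radon–Nikodým property, cone enlargements.

## 1. Introduction and notation

This paper concerns the existence of the directional minima introduced by Chelmuş, Durea and Florea [7]. In this concept a point $\bar x$ competes only with the points of $\bar x+\operatorname{cone}L$, where $L$ is a prescribed set of unit vectors. Chelmuş and Durea [6] proved exact penalization results and optimality conditions for such minima under Lipschitz and calmness assumptions. They also used enlargements of $L$ to define proper efficiency in the input space. All these results start from a given minimum point. In infinite dimensions there may be none, and the usual remedy is a variational principle.

Two classical principles are available for a proper, coercive, lower semicontinuous function $f$ on a Banach space $X$. Ekeland's principle [12] holds in every such space, but it adds the term $\varepsilon\|x-\bar x\|$, which has a kink in every direction. Stegall's principle [21] adds only a small linear functional, but it needs the Radon–Nikodým property of the whole space (see [2], [17] for the converse). Since a directional minimum has fewer competitors, one expects the right hypothesis for it to be a condition on $L$.

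Our aim is to find this condition, and the work has three parts. First, we show that the convergence of the bounded quasimartingales with increments in $\operatorname{cone}L$ is necessary and sufficient for the following principle: for every $f$ as above and every $\varepsilon>0$ there are $\bar x$ and $x^*$, with $\|x^*\|\le\varepsilon$, such that

$$x\mapsto f(x)+x^*(x-\bar x)+\varepsilon\, d(x,\bar x+\operatorname{cone}L)\tag{1.1}$$

attains a strong minimum on $X$ at $\bar x$. For $L=\emptyset$ this is Ekeland's principle without its localization estimate, and for $L$ the whole sphere it is Stegall's principle. Second, we derive the existence and the exact penalization of perturbed directional Pareto minima for coercive problems with closed epigraphs and values having the domination property. No Lipschitz or calmness assumption is needed. Third, we show that compactness of $L$ is not sufficient, and that the critical dimension of $L$ is two.

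The closest directional result we know is the Ekeland principle of Durea, Panţiruc and Strugariu [10]; see [11] for recent developments of that framework. It concerns convex cones, and its perturbation is a minimal time function, which equals the norm of the increment wherever it is finite. In (1.1), by contrast, the perturbation is linear along $L$. Vector principles with all directions allowed can be found in [13], [16].

Several ideas are borrowed. Quasimartingales were used in the study of dentability by Kunen and Rosenthal [18]. The passage from the convergence of a class of martingales to a perturbed minimization principle goes back to Ghoussoub, Lindenstrauss and Maurey [15] (see also [14]). Envelopes generated by martingales with restricted increments occur in Burkholder's work [4], and our use of Baire's theorem follows [8].

Section 2 introduces the convergence condition and examines it for subspaces, reflexive cones and normal cones. Sections 3 and 4 prove its sufficiency and its necessity. Section 5 treats Pareto problems, including properness in the input space, and Section 6 deals with compact sets of directions. Some concluding remarks end the paper.

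In what follows, $X$ and $Z$ are real Banach spaces, $Y$ is a real normed space, and products carry the sum norm. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $D_X$ for the closed unit ball and $S_X$ for the unit sphere. A *set of directions* is any subset $L$ of $S_X$, with the convention $\operatorname{cone}\emptyset=\{0\}$. We put

$$\rho_L(h):=d(h,\operatorname{cone}L),\qquad L_\theta:=\{u\in S_X\mid d(u,L)\le\theta\}\quad(\theta>0).$$

The set $L_\theta$ is the enlargement used in [6]. Note that $0\le\rho_L(h)\le\|h\|$.

A function $f:X\to\mathbb R\cup\{+\infty\}$ is *coercive* if $f\ge a\|\cdot\|-c$ for some $a>0$ and $c\in\mathbb R$. This includes the functions that are bounded below and have bounded domain. A minimum point is *strong* if every minimizing sequence converges to it. We abbreviate "lower semicontinuous" to lsc and "almost surely" to a.s.

## 2. Concepts of directional efficiency and convergence

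We begin with the minimality notion of [6], [7]. Let $M\subset S_Y$ be a nonempty closed set such that $K:=\operatorname{cone}M$ is convex and pointed. We write $y\le_K y'$ when $y'-y\in K$.

**Definition 2.1.** Let $F:X\rightrightarrows Y$. A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is an *$(L,M)$-local directional Pareto minimum point* for $F$ if, for some neighborhood $U$ of $\bar x$,

$$\big(F(U\cap[\bar x+\operatorname{cone}L])-\bar y\big)\cap -K=\{0\}.$$

The word "local" is omitted if $U=X$, and the reference to directions is omitted if $L=S_X$. For a scalar function $f$, a *local directional minimum point with respect to $L$* is a point $\bar x\in\operatorname{dom}f$ that minimizes $f$ on such a set $U\cap[\bar x+\operatorname{cone}L]$.

By a *process* we mean a finite or infinite sequence $\xi=(\xi_n)_{n\ge0}$ of $X$-valued random variables, adapted to an increasing sequence of **finite** $\sigma$-algebras $\mathcal F_n$, with $\mathcal F_0$ trivial. Atoms of probability zero are disregarded. A process is thus a random walk down a finitely branching tree, whose nodes of level $n$ are the atoms of $\mathcal F_n$. It is *bounded* if all its values lie in one bounded set. We put

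$$\Delta\xi_n:=\xi_n-\xi_{n-1},\qquad b_n:=\mathbb E(\Delta\xi_n\mid\mathcal F_{n-1}),$$

and define the *drift* and the *cost* of $\xi$ by

$$\operatorname{dr}\xi:=\sum_{n\ge1}\mathbb E\|b_n\|,\qquad \operatorname{cost}_L\xi:=\operatorname{dr}\xi+\sum_{n\ge1}\mathbb E\rho_L(\Delta\xi_n).$$

If the drift is finite, the remaining drift $w_n:=\sum_{k>n}\mathbb E(\|b_k\|\mid\mathcal F_n)$ is a nonnegative supermartingale whose expectation tends to zero. We have

$$w_n=\|b_{n+1}\|+\mathbb E(w_{n+1}\mid\mathcal F_n),\qquad w_n\to0\ \text{ a.s.}\tag{2.1}$$

**Definition 2.2.** An *$L$-quasimartingale* is an infinite process with finite drift whose increments lie in $\operatorname{cone}L$. The set $L$ has the *directional Radon–Nikodým property* (DRNP) if every bounded $L$-quasimartingale converges in norm a.s.

The property passes to subsets of $L$. It also tolerates summable departures from the cone.

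**Lemma 2.3.** *Suppose that $L$ has the DRNP. Let $\xi$ be an infinite process with uniformly bounded increments, such that $\operatorname{cost}_L\xi<\infty$ and $\sup_n\|\xi_n\|<\infty$ a.s. Then $\xi$ converges a.s.*

*Proof.* Choose $\mathcal F_n$-measurable $c_n\in\operatorname{cone}L$ with $\|\Delta\xi_n-c_n\|\le\rho_L(\Delta\xi_n)+2^{-n}$, and put $\zeta_n:=c_1+\dots+c_n$. Since $\sum_n\mathbb E\|\Delta\xi_n-c_n\|<\infty$, the process $\zeta$ is an $L$-quasimartingale and $\xi-\zeta$ converges a.s. Moreover, the $c_n$ are uniformly bounded.

For $R\in\mathbb N$ let $\tau:=\inf\{n\mid\|\zeta_n\|>R\}$. The process $\zeta$ stopped at $\tau$ has increments $1_{\{\tau\ge n\}}c_n$, and $\{\tau\ge n\}\in\mathcal F_{n-1}$. It is therefore a bounded $L$-quasimartingale, so $\zeta$ converges a.s. on $\{\sup_n\|\zeta_n\|\le R\}$. The union of these events has probability one. □

Recall that a closed bounded convex set has the Radon–Nikodým property (RNP) if and only if every martingale with values in it converges a.s. Weakly compact convex sets have the RNP. If a Banach space fails the RNP, then it contains a nonempty bounded set $A$ such that, for some $\delta>0$,

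$$x\in\operatorname{cl}\operatorname{conv}(A\setminus B(x,\delta))\quad\text{for all }x\in A.\tag{2.2}$$

For these facts see [3]. A convex cone $C$ is *normal* if there is $\gamma>0$ such that $\|u\|\le\gamma\|u+u'\|$ for all $u,u'\in C$.

**Proposition 2.4.** *Let $L\subset S_X$ and $C:=\operatorname{cone}L$.*

(i) *If $0\notin\operatorname{cl}\operatorname{conv}L$, then $L$ has the DRNP, and so does $L_\theta$ for small $\theta$.*

(ii) *If $C$ is closed and convex and $C\cap D_X$ has the RNP, then $L$ has the DRNP. This covers the reflexive cones of [5].*

(iii) *If $C$ is a closed subspace, then $L$ has the DRNP if and only if $C$ has the RNP.*

(iv) *If $C$ is closed, convex and normal, then $L$ has the DRNP if and only if every norm bounded $C$-increasing sequence converges.*

*Proof.* (i) The case $L=\emptyset$ is trivial. Otherwise there are $x^*\in S_{X^*}$ and $\theta>0$ with $x^*\ge2\theta$ on $L$, hence $x^*\ge\theta$ on $L_\theta$. For an $L_\theta$-quasimartingale we get $\theta\sum_{k\le n}\|\Delta\xi_k\|\le x^*(\xi_n-\xi_0)$. If the process is bounded, its paths have finite length.

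(ii) Let $\xi$ be a bounded $L$-quasimartingale. After a translation and a scaling, $\xi_0=0$ and $\xi$ takes values in $C\cap D_X$. As $N\to\infty$,

$$\mathbb E(\xi_N\mid\mathcal F_n)=\xi_n+\sum_{k=n+1}^N\mathbb E(b_k\mid\mathcal F_n)$$

converges to some $\eta_n$ with $\|\eta_n-\xi_n\|\le w_n$. Then $\eta$ is a martingale with values in $C\cap D_X$, so it converges a.s. By (2.1), so does $\xi$.

(iii) One implication follows from (ii). If $C$ fails the RNP, repeated use of (2.2) gives a process in $A$ with $\|\Delta\xi_n\|\ge\delta$ and $\|b_n\|\le2^{-n}$.

(iv) The paths of an $L$-quasimartingale are $C$-increasing, which proves sufficiency. Conversely, let $(x_i)$ be bounded, increasing and divergent. Passing to a subsequence, we may assume that the vectors $u_i:=x_{i+1}-x_i\in C$ have norms at least $\delta>0$. By normality, all finite sums of these vectors over distinct indices have norm at most some $R$.

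Take disjoint sets of indices $I_n$ with $2^n$ elements each. Choose $i_n\in I_n$ uniformly and independently, and put $\xi_n:=u_{i_1}+\dots+u_{i_n}$. Then $\|\xi_n\|\le R$ and $\|b_n\|\le2^{-n}R$, but $\xi$ diverges. □

**Example 2.5.** In $X=L^1[0,1]$ the positive directions have the DRNP by (i), and so do the negative ones. Their union does not.

Indeed, start from $\xi_0\equiv1$. In round $j\ge1$, divide $[0,1]$ into $8^j$ equal intervals. On each of them in turn, multiply the current function by an independent factor equal to $0$ or $2$ with equal probabilities. This defines a martingale whose increments have constant sign and, in round $j$, norm at most $2^{j-1}8^{-j}$.

The real martingale $\|\xi_n\|=\int_0^1\xi_n$ has mean one and is bounded in $L^2$. Hence it converges a.s., and its limit is positive with positive probability. Each round moves $\xi$ by exactly the norm it had at the start of that round. Thus $\xi$ diverges with positive probability, and Lemma 2.3 shows that the DRNP fails.

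## 3. The variational principle

The usual proofs of Ekeland's principle rely on a transitive relation, and the relation $x'-x\in\operatorname{cone}L$ is not transitive when the cone is nonconvex. We work instead with a class of perturbations adapted to $L$.

Fix a ball $D:=D(0,R)$. Let $\Psi$ be the set of functions $\psi:D\to\mathbb R$ such that

$$\psi(x)\le\int\big[\psi(y)+\rho_L(y-x)\big]\,d\mu(y)+\Big\|\int(y-x)\,d\mu(y)\Big\|\tag{3.1}$$

for every $x\in D$ and every finitely supported probability $\mu$ on $D$. The set $\Psi$ is convex, contains $0$, and is stable under pointwise limits and addition of constants. Taking Dirac measures in (3.1), we see that its elements are $2$-Lipschitz.

**Lemma 3.1.** *For every $\psi\in\Psi$ and $x\in D$ there is $u^*\in D_{X^*}$ such that*

$$\psi(y)+u^*(y-x)+\rho_L(y-x)\ge\psi(x)\quad\text{for all }y\in D.$$

*Proof.* Let $S\subset D$ be finite and nonempty. For $u^*\in D_{X^*}$ and a probability $\mu$ on $S$, let $H(u^*,\mu)$ be the $\mu$-integral of the left-hand side. The function $H$ is affine and continuous in each variable, with the weak\* topology on $D_{X^*}$. By (3.1), $\max_{u^*}H(u^*,\mu)\ge\psi(x)$ for every $\mu$.

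The minimax theorem gives a $u^*$ for which the required inequality holds on $S$. The sets of such functionals are weak\* compact and have the finite intersection property as $S$ varies. □

The DRNP enters through the next lemma.

**Lemma 3.2.** *Suppose that $L$ has the DRNP. Let $g:D\to\mathbb R\cup\{+\infty\}$ be proper and bounded below, and let $\delta>0$. Then there are $\psi\in\Psi$ and $x\in D$ such that*

$$\inf_{D\setminus B(x,\delta)}(g-\psi)>\inf_D(g-\psi).\tag{3.2}$$

*Proof.* Suppose that the two infima are equal for all $\psi$ and $x$. Fix $x\in\operatorname{dom}g$. The choice $\psi=0$ shows that $S:=\operatorname{dom}g\setminus B(x,\delta)$ is nonempty. For $u\in D$ define

$$\psi(u):=\inf\big\{\mathbb Eg(\xi_N)+\operatorname{cost}_L\xi\big\},$$

where the infimum is taken over all $N\ge0$ and all processes $\xi_0,\dots,\xi_N$ in $D$ with $\xi_0=u$ and $\xi_N\in S$.

This function is finite, because $g$ is bounded below and $S$ can be reached in one step. It satisfies (3.1): make a first step with law $\mu$, then continue from each point of the support by a nearly optimal process. Here and below, processes of different lengths are completed by zero increments, which cost nothing.

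The choice $N=0$ gives $\psi\le g$ on $D\setminus B(x,\delta)$. By our assumption, $\psi\le g$ on all of $D$, and in particular at $x$. Consequently, for every $x\in\operatorname{dom}g$ and $\eta>0$ there is a finite process in $D$, starting at $x$, such that

$$\xi_N\in\operatorname{dom}g,\qquad\|\xi_N-x\|\ge\delta,\qquad\mathbb Eg(\xi_N)+\operatorname{cost}_L\xi\le g(x)+\eta.$$

Start from some $x_0\in\operatorname{dom}g$. At stage $k\ge1$, attach such a process, with $\eta=2^{-k}$, to each of the finitely many terminal nodes obtained so far. This produces an infinite process in $D$ and times $0=n_0<n_1<\cdots$ such that

$$\|\xi_{n_k}-\xi_{n_{k-1}}\|\ge\delta\ \text{ for all }k,\qquad\operatorname{cost}_L\xi\le g(x_0)-\inf_Dg+1.$$

This contradicts Lemma 2.3. □

We can now prove the principle.

**Theorem 3.3.** *Suppose that $L\subset S_X$ has the DRNP. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and coercive, and let $\varepsilon>0$. Then there are $\bar x\in X$ and $x^*\in X^*$, with $f(\bar x)<\inf f+\varepsilon$ and $\|x^*\|\le\varepsilon$, such that*

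$$\Theta(x):=f(x)+x^*(x-\bar x)+\varepsilon\rho_L(x-\bar x)$$

*attains a strong minimum on $X$ at $\bar x$. In particular, $\bar x$ minimizes $f+x^*$ on $\bar x+\operatorname{cone}L$.*

*Proof.* Let $f\ge a\|\cdot\|-c$ and $m:=\inf f$. The conclusion for one $\varepsilon$ implies it for all larger ones, so assume that $\varepsilon\le a/2$. The set $\{f<m+\varepsilon\}$ lies in a ball $D(0,R_0)$. Choose $R>R_0$ with

$$aR/2-c-\varepsilon R_0\ge m+2\varepsilon,$$

and put $D:=D(0,R)$ and $g:=\varepsilon^{-1}f|_D$.

With the uniform metric, $\Psi_0:=\{\psi\in\Psi\mid\psi(0)=0\}$ is complete and has diameter at most $4R$. Let $U_k$ be the set of $\psi\in\Psi_0$ satisfying (3.2) with $\delta=1/k$ for some $x\in D$. It is open.

To see that it is dense, take $\psi_0\in\Psi_0$ and $t\in(0,1)$. Apply Lemma 3.2 to $t^{-1}(g-(1-t)\psi_0)$, obtaining a function $\psi_1$ that we may take in $\Psi_0$. Then $(1-t)\psi_0+t\psi_1$ belongs to $U_k$ and is within $4Rt$ of $\psi_0$.

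By Baire's theorem there is $\psi\in\bigcap_kU_k$ with $\sup_D|\psi|<1/2$. For each $k$, all minimizing sequences of $g-\psi$ eventually lie in one ball of radius $1/k$. They are therefore Cauchy and have a common limit $\bar x\in D$. By lower semicontinuity, $\bar x$ is a strong minimum point of $g-\psi$. The bound on $\psi$ gives $f(\bar x)<m+\varepsilon$, so $\|\bar x\|\le R_0$.

Let $u^*$ be given by Lemma 3.1 at $\bar x$, and put $x^*:=\varepsilon u^*$. For $x\in D$,

$$\Theta(x)-\Theta(\bar x)\ge\varepsilon\big[(g-\psi)(x)-(g-\psi)(\bar x)\big].$$

For $x\notin D$,

$$\Theta(x)\ge(a-\varepsilon)\|x\|-c-\varepsilon R_0\ge m+2\varepsilon>\Theta(\bar x)+\varepsilon.$$

The two estimates give the conclusion. □

**Remark 3.4.** The point $\bar x$ is a directional minimum point of the *unperturbed* function $f$ with respect to $\{u\in L\mid x^*(u)\le0\}$. If $L=-L$, this set contains at least one direction from each opposite pair in $L$.

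## 4. Necessity of the convergence condition

A divergent $L$-quasimartingale may have increments tending to zero, as in Example 2.5. Since $\operatorname{cone}L$ is not stable under sums, these increments cannot be grouped into large ones. The classical constructions based on (2.2), such as that of [17], are then unavailable, and the next lemma replaces them.

**Lemma 4.1.** *Suppose that $L$ fails the DRNP. Then there are a countable set $T$, maps $p:T\to D_X$ and $v:T\to(0,\infty)$, and $\delta\in(0,1]$ such that:*

(i) *$\inf_Tv=0$;*

(ii) *every open ball of radius $\delta$ contains $p(t)$ for only finitely many $t\in T$;*

(iii) *if $v(t)<1$ and $u^*\in D_{X^*}$, then there is $s\in T$ with*

$$p(s)-p(t)\in\operatorname{cone}L,\qquad v(s)+u^*(p(s)-p(t))<v(t).$$

*Proof.* Let $\xi$ be an $L$-quasimartingale with $\|\xi_n\|\le1/2$ that diverges with positive probability, and let $x_1,x_2,\dots$ be all its values. By Jensen's inequality, $\|\xi_n-x_k\|+\sum_{i\le n}\|b_i\|$ is a submartingale, and it is bounded in $L^1$. Hence $\lambda_k:=\lim_n\|\xi_n-x_k\|$ exists a.s. for every $k$.

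A path on which $\inf_k\lambda_k=0$ is Cauchy. So, for some $\delta\in(0,1]$, the event $\Gamma_0:=\{\inf_k\lambda_k>2\delta\}$ has positive probability. Choose $N_k$ so large that the part of $\Gamma_0$ on which $\|\xi_n-x_k\|<2\delta$ for some $n\ge N_k$ has probability less than $2^{-k-1}\mathbb P(\Gamma_0)$. Then

$$\Gamma:=\{\|\xi_n-x_k\|\ge2\delta\text{ for all }k\text{ and all }n\ge N_k\}$$

has positive probability. Put $q_n:=1-\mathbb P(\Gamma\mid\mathcal F_n)$.

A node is a pair $t=(n,A)$, where $A$ is an atom of $\mathcal F_n$. Call it *good* if $q_n<1$ on $A$, and *bad* otherwise. Let $T$ consist of the good nodes and their bad children. For a good node put

$$p(t):=\xi_n|_A,\qquad v(t):=(w_n+2q_n)|_A+2^{-n}.$$

For a bad child $s$ of a good node $t$ put $p(s):=p(t)$ and $v(s):=1$.

By Lévy's zero-one law, $q_n\to0$ a.s. on $\Gamma$. Together with (2.1), this proves (i).

The atom of a good node meets $\Gamma$. Therefore $\|p(t)-x_k\|\ge2\delta$ for every $t\in T$ of level greater than $N_k$. If an open ball of radius $\delta$ contains a value $x_k$ of $p$, then it contains $p(t)$ only for nodes of level at most $N_k$. This proves (ii).

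Finally, let $v(t)<1$, so that $t=(n,A)$ is good. Let $\mu_s$ be the conditional probabilities of its children $s$, and let $\beta$ be the sum of those of the bad children. Each $p(s)-p(t)$ is zero or an increment of $\xi$, so it lies in $\operatorname{cone}L$. Since $\|\Delta\xi_{n+1}\|\le1$, we have, on $A$,

$$\Big\|\sum_s\mu_s(p(s)-p(t))\Big\|\le\|b_{n+1}\|+\beta.$$

At a bad child, $v(s)+1=2=2q_{n+1}$. Hence

$$\sum_s\mu_sv(s)+\beta\le\mathbb E(w_{n+1}+2q_{n+1}\mid\mathcal F_n)+2^{-n-1}.$$

Using (2.1) and the fact that $(q_n)$ is a martingale, we obtain, for $u^*\in D_{X^*}$,

$$\sum_s\mu_s\big[v(s)+u^*(p(s)-p(t))\big]\le w_n+2q_n+2^{-n-1}<v(t).$$

Some child therefore satisfies (iii). □

We now superpose such trees at infinitely many scales. We allow a different set of directions at each scale, because this is needed for proper efficiency.

**Theorem 4.2.** *Let $L^1,L^2,\dots$ be subsets of $S_X$, none of which has the DRNP. Then there is a proper lsc function $f:X\to[0,+\infty]$, with bounded domain, having the following property. For every $x\in\operatorname{dom}f$ and $x^*\in X^*$ there are $h_j\in\operatorname{cone}L^j$ such that $h_j\to0$ and*

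$$f(x+h_j)+x^*(h_j)<f(x)\quad\text{for all large }j.$$

*Proof.* Let $(T_j,p_j,v_j,\delta_j)$ be given by Lemma 4.1 for $L^j$. Put $r_1:=1$ and $r_{j+1}:=r_j\delta_j/4$, so that $\sum_{i>j}r_i\le r_j\delta_j/3$. On the product of the discrete spaces $T_j$ define

$$\Pi(t):=\sum_jr_jp_j(t_j),\qquad W(t):=\sum_jv_j(t_j).$$

The map $\Pi$ is bounded and continuous, and $W$ is lsc.

We claim that if $\Pi(t^k)\to x$, then $(t^k)$ has a convergent subsequence. Suppose that, along a subsequence, the first $j-1$ coordinates have constant values $t_1,\dots,t_{j-1}$. Along this subsequence,

$$\limsup_k\Big\|p_j(t^k_j)-r_j^{-1}\Big(x-\sum_{i<j}r_ip_i(t_i)\Big)\Big\|\le\delta_j/3.$$

By Lemma 4.1 (ii), the $j$-th coordinate takes only finitely many values, so it is constant along a further subsequence. A diagonal argument proves the claim.

Define $f(x):=\inf\{W(t)\mid\Pi(t)=x\}$, with $\inf\emptyset=+\infty$. The claim shows that $f$ is lsc and that the infimum is attained when it is finite. The domain of $f$ is bounded, and it is nonempty by Lemma 4.1 (i).

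Let $x\in\operatorname{dom}f$ and $x^*\in X^*$, and choose $t$ with $\Pi(t)=x$ and $W(t)=f(x)$. For all large $j$ we have $v_j(t_j)<1$ and $\|r_jx^*\|\le1$. Apply Lemma 4.1 (iii) to $t_j$ and $r_jx^*$, obtaining $s_j$, and put $h_j:=r_j(p_j(s_j)-p_j(t_j))$. Replacing the coordinate $t_j$ by $s_j$, we get

$$f(x+h_j)+x^*(h_j)\le W(t)-v_j(t_j)+v_j(s_j)+x^*(h_j)<f(x).$$

Since $h_j\in\operatorname{cone}L^j$ and $\|h_j\|\le2r_j$, the proof is complete. □

Together, the two theorems give our main result.

**Theorem 4.3.** *For a Banach space $X$ and any $L\subset S_X$, the following are equivalent:*

(i) *$L$ has the DRNP;*

(ii) *the conclusion of Theorem 3.3 holds for every proper, lsc, coercive $f$ and every $\varepsilon>0$;*

(iii) *for every proper lsc $f:X\to[0,+\infty]$ with bounded domain there is $x^*\in X^*$, of any norm, such that $f+x^*$ has a local directional minimum point with respect to $L$.*

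*Proof.* Theorem 3.3 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. If (i) fails, then Theorem 4.2 with $L^j=L$ shows that (iii) fails. □

Two particular cases can be stated without reference to directions. Each says how much of the norm in Ekeland's principle can be traded for a linear term.

**Corollary 4.4.** *Consider the assertion that, for every proper, lsc, coercive $f$ and every $\varepsilon>0$, there are $\bar x$ and $x^*\in\varepsilon D_{X^*}$ such that $f+x^*+\varepsilon\rho(\cdot-\bar x)$ attains a strong minimum at $\bar x$.*

(i) *If $\rho=d(\cdot,E)$ for a closed subspace $E$, the assertion holds if and only if $E$ has the RNP.*

(ii) *If $X$ is a Banach lattice and $\rho(h)=\|h^-\|$, it holds if and only if $X$ has no subspace isomorphic to $c_0$.*

*Proof.* For $\rho=\rho_L$, the assertion follows from Theorem 4.3 (ii) and implies Theorem 4.3 (iii). Thus (i) follows from Proposition 2.4 (iii).

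In a Banach lattice the positive cone $X_+$ is normal and $d(h,X_+)=\|h^-\|$. Moreover, all norm bounded increasing sequences converge if and only if $X$ contains no copy of $c_0$ [20, Theorem 1.c.4]. Now apply Proposition 2.4 (iv). □

## 5. Exact penalization results for Pareto problems

Fix $e\in M$, let $Q\subset Z$ be a closed convex cone, and consider the problem studied in [6]:

$$(P_f)\qquad\text{minimize }F(x),\ \text{ subject to }0\in G(x)+Q.$$

Here $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. Put $\tilde F:=F+K$ and $\tilde G:=G+Q$. Neither cone is assumed to have interior points.

**Definition 5.1.** The map $F$ is *admissible* if:

(i) $\operatorname{Gr}\tilde F$ is nonempty and closed;

(ii) the values of $F$ have the domination property, that is, for every $y\in F(x)$ there is a $\le_K$-minimal element $y'$ of $F(x)$ with $y'\le_Ky$;

(iii) there are $a>0$, $c\in\mathbb R$ and $y^*\in Y^*$, nonnegative on $K$, such that $y^*(e)=1$ and $y^*(y)\ge a\|x\|-c$ on $\operatorname{Gr}F$.

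Condition (ii) holds when the values are compact. Since $-e\notin K$, a functional that is nonnegative on $K$ and equals one at $e$ always exists. Hence (iii) holds when the domain of $F$ is bounded and $F(X)\subset A+K$ for a bounded set $A$.

**Theorem 5.2.** *Let $\varepsilon>0$ and suppose that:*

(i) *$L$ has the DRNP;*

(ii) *$F$ is admissible and $\operatorname{Gr}\tilde G$ is closed;*

(iii) *there is $(x_0,y_0)\in\operatorname{Gr}F$ with $0\in\tilde G(x_0)$.*

*Then there are $x^*\in\varepsilon D_{X^*}$, $\bar z\in\varepsilon D_Z$, $\ell>0$ and $(\bar x,\bar y)\in\operatorname{Gr}F$, with $\bar z\in\tilde G(\bar x)$, such that $(\bar x,\bar y)$ is a Pareto minimum point on the whole space for*

$$x\rightrightarrows F(x)+\big[x^*(x-\bar x)+\varepsilon\rho_L(x-\bar x)+\ell\,d(\bar z,\tilde G(x))\big]e,\tag{5.1}$$

*the value being empty when $G(x)=\emptyset$. In particular, $(\bar x,\bar y)$ is an $(L,M)$-directional Pareto minimum point for the restriction of $F+x^*(\cdot-\bar x)e$ to $\tilde G^{-1}(\bar z)$.*

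*Proof.* We use a scalarization of Gerstewitz type (see [16]):

$$\varphi(x):=\inf\{t\in\mathbb R\mid y_0+te\in\tilde F(x)\}.$$

The set of pairs $(x,t)$ with $y_0+te\in\tilde F(x)$ is closed and stable under increasing $t$. On it we have $t\ge a\|x\|-c-y^*(y_0)$. It is therefore the epigraph of $\varphi$, and $\varphi$ is lsc and coercive, with $\varphi(x_0)\le0$.

Let $m:=\inf\varphi$ and $\kappa:=(\varepsilon-m)/\varepsilon$. Define $f(x,z):=\varphi(x)+\kappa\|z\|$ on $\operatorname{Gr}\tilde G$ and $f:=+\infty$ elsewhere. This function is proper, lsc and coercive on $X\times Z$, and $\inf f\le0$. The set $L\times\{0\}$ has the DRNP, and $\rho_{L\times\{0\}}(h,z)=\rho_L(h)+\|z\|$.

Theorem 3.3 provides $(\bar x,\bar z)$ and $(x^*,z^*)$ with $\|x^*\|,\|z^*\|\le\varepsilon$ and $f(\bar x,\bar z)<\varepsilon$. The last inequality gives $\bar z\in\tilde G(\bar x)$ and $\|\bar z\|<\varepsilon$.

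Put $\ell:=\kappa+2\varepsilon$ and denote by $\pi(x)$ the bracket in (5.1). Let $x\ne\bar x$. Because the minimum is strong, there is $\gamma>0$ such that, for all $z\in\tilde G(x)$,

$$\varphi(x)+x^*(x-\bar x)+\varepsilon\rho_L(x-\bar x)+\ell\|z-\bar z\|\ge\varphi(\bar x)+\gamma.$$

Taking the infimum over $z$, we obtain

$$\varphi(x)+\pi(x)>\varphi(\bar x)\quad\text{for all }x\ne\bar x.\tag{5.2}$$

Choose a minimal element $\bar y$ of $F(\bar x)$ with $\bar y\le_Ky_0+\varphi(\bar x)e$. Suppose that $y\in F(x)$, $\pi(x)<\infty$ and $y+\pi(x)e\le_K\bar y$. Then $y\le_Ky_0+(\varphi(\bar x)-\pi(x))e$, so $\varphi(x)+\pi(x)\le\varphi(\bar x)$. By (5.2), $x=\bar x$. Hence $\pi(x)=0$, and $y=\bar y$ by minimality. The last assertion holds because both distance terms vanish on $\tilde G^{-1}(\bar z)\cap[\bar x+\operatorname{cone}L]$. □

**Remark 5.3.** The penalization results of [6, Section 3] apply to a prescribed minimum point and require Lipschitz and calmness conditions. Theorem 5.2 needs neither, and it produces the minimum point, at the price of perturbing the data.

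The perturbation $\bar z$ cannot be omitted. For the minimization of $x$ on $[-1,1]$ subject to $x^2\le0$, the choice $\bar z=0$ forces $\bar x=0$. This point does not minimize (5.1) when $\varepsilon<1/2$.

The DRNP is also the exact condition in the vector case. Applied to the enlargements, it decides whether one can obtain minima that are *proper in $X$*, that is, minimal with respect to some $L_\theta$.

**Theorem 5.4.** *Let $L\subset S_X$, and let $Y$, $M$ and $e$ be fixed as above.*

(i) *$L$ has the DRNP if and only if, for every admissible $F$, there is $x^*\in X^*$ such that $F+x^*(\cdot)e$ has an $(L,M)$-local directional Pareto minimum point.*

(ii) *Some enlargement of $L$ has the DRNP if and only if, for every admissible $F$, there are $x^*\in X^*$ and $\theta>0$ such that $F+x^*(\cdot)e$ has an $(L_\theta,M)$-local directional Pareto minimum point.*

*Proof.* The direct implications follow from Theorem 5.2 with $G\equiv Z$. For the converses, suppose that the condition on $L$ fails. Let $f$ be given by Theorem 4.2, with $L^j=L$ in case (i) and $L^j=L_{1/j}$ in case (ii). Put $F(x):=\{f(x)e\}$ on $\operatorname{dom}f$ and $F(x):=\emptyset$ elsewhere.

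For the admissibility of $F$, only closedness needs checking. Let $(x_n,y_n)\to(x,y)$ with $f(x_n)e\le_Ky_n$, and let $y^*$ be nonnegative on $K$ with $y^*(e)=1$. Then $0\le f(x_n)\le y^*(y_n)$, so a subsequence of $(f(x_n))$ tends to some $t\ge f(x)$. It follows that $f(x)e\le_Kte\le_Ky$.

Given $x\in\operatorname{dom}f$ and $x^*\in X^*$, the vectors $h_j\to0$ of Theorem 4.2 satisfy

$$\big(f(x+h_j)+x^*(h_j)-f(x)\big)e\in-K\setminus\{0\}$$

for all large $j$. In case (i) they lie in $\operatorname{cone}L$. In case (ii) they eventually lie in $\operatorname{cone}L_\theta$, whatever $\theta>0$ is. Hence there is no minimum point of the required kind. □

**Remark 5.5.** The approximate properness of [6, Definition 2.12] needs only the DRNP of $L$ itself. In Theorem 5.2, let $G\equiv Z$ and suppose that the domain of $F$ has diameter at most $R$. Given $\delta>0$, take $\theta>0$ with $\varepsilon\theta R<\delta$. Since $\rho_L(h)\le\theta\|h\|$ on $\operatorname{cone}L_\theta$, the minimality in (5.1) shows that $H:=F+x^*(\cdot-\bar x)e$ satisfies

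$$\big(H(\bar x+\operatorname{cone}L_\theta)-\bar y\big)\cap(-K-\delta e)=\emptyset.$$

## 6. Compact sets of directions

For a compact $L$, the competitors of a given point form a locally compact set, and one might expect the DRNP to be automatic. It turns out that the size of $L$ matters.

Let $N_j(L)$ be the least cardinality of a subset of $L$ whose $2^{-j}$-enlargement contains $L$. The upper box dimension of $L$ is $\limsup_jj^{-1}\log_2N_j(L)$. The next proof uses chaining in the manner of Dudley [9].

**Theorem 6.1.** *Let $X$ be any Banach space, and let $\emptyset\ne L\subset S_X$ satisfy*

$$I:=\sum_{j\ge0}2^{-j}\sqrt{N_j(L)}<\infty.$$

*Then $L$ has the DRNP. In particular, this is so if the upper box dimension of $L$ is less than two.*

*Proof.* Let $\xi$ be an $L$-quasimartingale with $\|\xi_n\|\le R$. Write $\Delta\xi_i=s_il_i$, where $s_i:=\|\Delta\xi_i\|$ and $l_i\in L$ is $\mathcal F_i$-measurable. Let $\Lambda_j\subset L$ be a $2^{-j}$-net with $N_j(L)$ elements.

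We show first that $\sum_i\mathbb Es_i^2<\infty$. For $u\in\Lambda_1$ choose $x_u^*\in S_{X^*}$ with $x_u^*(u)=1$. Then $\|h\|^2\le4\sum_{u\in\Lambda_1}x_u^*(h)^2$ on $\operatorname{cone}L$. For $a_i:=x_u^*(\xi_i)$ we have

$$(\Delta a_i)^2=a_i^2-a_{i-1}^2-2a_{i-1}\Delta a_i,$$

and hence $\sum_i\mathbb E(\Delta a_i)^2\le R^2+2R\operatorname{dr}\xi$. This proves the assertion. In particular, $V_m:=\big(\sum_{i>m}\mathbb Es_i^2\big)^{1/2}$ tends to zero.

Put $\nu_0:=0$ on $\Lambda_0$. For $j\ge1$ choose $\nu_j:\Lambda_j\to\Lambda_{j-1}$ with $\|u-\nu_j(u)\|\le2^{1-j}$; this bound also holds for $j=0$. Fix $m<n$ and $J\ge1$. Choose $\mathcal F_i$-measurable $l_i^J\in\Lambda_J$ with $\|l_i-l_i^J\|\le2^{-J}$, and define successively $l_i^{j-1}:=\nu_j(l_i^j)$. With $s_i^{j,u}:=s_i1_{\{l_i^j=u\}}$ we have

$$\Delta\xi_i=s_i(l_i-l_i^J)+\sum_{j=0}^J\sum_{u\in\Lambda_j}s_i^{j,u}\,(u-\nu_j(u)).\tag{6.1}$$

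For each $j$, $\sum_u(s_i^{j,u})^2=s_i^2$. Doob's $L^2$ inequality and the Cauchy–Schwarz inequality therefore give

$$\sum_{u\in\Lambda_j}\mathbb E\max_{m<k\le n}\Big|\sum_{i=m+1}^k\big(s_i^{j,u}-\mathbb E(s_i^{j,u}\mid\mathcal F_{i-1})\big)\Big|\le2\sum_{u\in\Lambda_j}\Big(\sum_{i=m+1}^n\mathbb E(s_i^{j,u})^2\Big)^{1/2}\le2\sqrt{N_j(L)}\,V_m.$$

Subtracting conditional expectations in (6.1) and summing, we obtain

$$\mathbb E\max_{m<k\le n}\Big\|\sum_{i=m+1}^k(\Delta\xi_i-b_i)\Big\|\le2^{1-J}\sum_{i=m+1}^n\mathbb Es_i+4IV_m.$$

Let $J\to\infty$ and then $n\to\infty$. It follows that

$$\mathbb E\sup_{k>m}\|\xi_k-\xi_m\|\le4IV_m+\sum_{i>m}\mathbb E\|b_i\|.$$

The right-hand side tends to zero, so $\xi$ is a.s. Cauchy. □

For the borderline case we use the theorem of Ajtai, Komlós and Tusnády [1]. It gives a constant $c>0$ such that, if $U_1,\dots,U_N,U'_1,\dots,U'_N$ are independent and uniformly distributed in the unit square, then

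$$\min_\tau\sum_{i=1}^N\|U_i-U'_{\tau(i)}\|_2\ge c\sqrt{N\log N}\tag{6.2}$$

with probability tending to one. The minimum is taken over all permutations $\tau$. Below, $e_1$ is the first unit vector of $c_0$.

**Theorem 6.2.** *Let $\theta\in(0,1]$ and give $\Sigma:=[0,\theta]^2$ the maximum metric. There is an isometric embedding $\Phi:\Sigma\to S_{c_0}$, with $\Phi(0)=e_1$ and with first coordinate identically one, such that*

$$L:=\Phi(\Sigma)\cup-\Phi(\Sigma)$$

*fails the DRNP. This set is compact and has box dimension two.*

*Proof.* We first construct $\Phi$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\Sigma$ that vanish at $0$. It is compact in the uniform norm. Take $U_i,U_i'$ independent and uniform in $\Sigma$. By (6.2), rescaled, and the Kantorovich–Rubinstein duality, there are $c'>0$ and $N_0\ge3$ such that

$$\mathbb E\max_{\phi\in\mathcal L}\sum_{i=1}^N\big(\phi(U_i)-\phi(U_i')\big)\ge2c'\sqrt{N\log N}\qquad(N\ge N_0).$$

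Let $\sigma_i$ be independent symmetric signs, independent of the points. Multiplying the $i$-th summand by $\sigma_i$ does not change the expectation. Hence the left-hand side is at most $2\,\mathbb E\max_\phi\sum_i\sigma_i\phi(U_i)$. We can therefore fix points $t_{N,1},\dots,t_{N,N}\in\Sigma$ with

$$\mathbb E\max_{\phi\in\mathcal L}\sum_{i=1}^N\sigma_i\phi(t_{N,i})\ge c'\sqrt{N\log N}.\tag{6.3}$$

For each $\sigma\in\{-1,1\}^N$ let $\phi_{N,\sigma}$ attain this maximum. For $t=(t',t'')\in\Sigma$ define

$$\Phi(t):=\Big(1,\ t',\ t'',\ \big((\log N)^{-1/4}\phi_{N,\sigma}(t)\big)_{N\ge N_0,\ \sigma\in\{-1,1\}^N}\Big).$$

All coordinates are $1$-Lipschitz and bounded by one, and they tend to zero. The second and third coordinates show that $\Phi$ is an isometry. Thus $\Phi$ has the stated form.

Next we construct blocks of a martingale. Put

$$m_N:=\mathbb E\Big\|\sum_{i=1}^N\sigma_i\Phi(t_{N,i})\Big\|,\qquad \zeta_N:=\frac1{m_N}\sum_{i=1}^N\sigma_i\Phi(t_{N,i}),\qquad\alpha_N:=\frac{\sqrt N}{m_N}.$$

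By (6.3), $m_N\ge c'\sqrt N(\log N)^{1/4}$, so $\alpha_N\to0$. Each coordinate of $\zeta_N$ has expected modulus at most $\alpha_N$, whereas $\mathbb E\|\zeta_N\|=1$.

Changing one sign changes $\|\zeta_N\|$ by at most $2/m_N$. Revealing the signs one at a time, we write $\|\zeta_N\|-1$ as a sum of $N$ orthogonal martingale differences bounded by $2/m_N$. Hence

$$\mathbb E(\|\zeta_N\|-1)^2\le4\alpha_N^2.\tag{6.4}$$

Put $k_0:=1$. Given $k_{j-1}$, choose $n_j\ge N_0$ with $k_{j-1}\alpha_{n_j}\le2^{-j}$. Then choose $k_j>k_{j-1}$ so that, for each of the finitely many values of $\zeta_{n_j}$, all coordinates beyond $k_j$ have modulus at most $2^{-j}$.

Use independent signs for different $j$, and list the individual terms of $\zeta_{n_1},\zeta_{n_2},\dots$ one after another. Their partial sums form a martingale $\xi$ whose increments lie in $\operatorname{cone}L$ and have norm at most one. By (6.4), $\|\zeta_{n_j}\|\to1$ a.s., so $\xi$ diverges a.s.

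In view of Lemma 2.3, it remains to show that $\sup_n\|\xi_n\|<\infty$ a.s. Split $\zeta_{n_j}$ into its parts on the coordinates in $[1,k_{j-1}]$, $(k_{j-1},k_j]$ and $(k_j,\infty)$. The first and third parts have expected norm at most $2^{-j}$, so they are a.s. absolutely summable over $j$. The middle parts have disjoint supports and norms at most $\|\zeta_{n_j}\|$. Since the norm is that of $c_0$, the sums $\zeta_{n_1}+\dots+\zeta_{n_j}$ are a.s. bounded.

Finally, we control the process inside a block. By Lévy's inequality for sums of independent symmetric vectors [19, Proposition 2.3] and by (6.4), the probability that some partial sum of $\zeta_{n_j}$ has norm greater than two is at most

$$2\,\mathbb P(\|\zeta_{n_j}\|>2)\le8\alpha_{n_j}^2\le8\cdot4^{-j}.$$

The Borel–Cantelli lemma completes the proof. □

**Remark 6.3.** Each of the two squares has the DRNP, by Proposition 2.4 (i). So the existence of perturbed directional minima cannot be checked separately on the pieces of $L$, even when there are only two and both are compact.

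Moreover, $L\subset\{e_1,-e_1\}_\theta$, and $\theta$ is arbitrary. Thus the pair $\{e_1,-e_1\}$ has the DRNP, while none of its enlargements does. By Theorem 5.4 and its proof, there is an admissible map on $c_0$ with bounded domain that has no minimum proper in $X$ for this pair, under any perturbation $x^*(\cdot)e$. Hence the approximate properness in Remark 5.5 cannot be improved to exact properness.

## 7. Concluding remarks

For every set of directions in a Banach space, exactly one of two things happens. In the first case, every proper, coercive, lsc function has a strong directional minimum after an arbitrarily small linear perturbation, with an exact penalty for leaving the cone. In the second, some such function has no local directional minimum under any linear perturbation. The convergence of bounded quasimartingales decides between the two cases.

Two limitations should be noted. Like Stegall's principle, Theorem 3.3 controls the value $f(\bar x)$ but does not place $\bar x$ near a prescribed approximate minimizer. Also, the necessity part of Theorem 5.4 concerns perturbations of the form $x^*(\cdot)e$. We have not determined which sets of directions become usable when all bounded operators from $X$ to $Y$ are allowed as perturbations.
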